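# Deconvolution of Randomly Deformed Diffusion Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the law of a random $m\times m$ positive definite matrix $X$, $m\ge2$, from $n$ observations of $Y=\varepsilon^{1/2}X\varepsilon^{1/2}$, where the error $\varepsilon$ is independent of $X$ and has a known law. Kim and Richards proposed this model for diffusion tensor imaging, but it is not the convolution that their method inverts. We prove that under any error with finite moments of all orders, isotropic or not, every bounded signal is identifiable. If such an error is also isotropic, every signal is identifiable. No finite number of moments suffices.

When the error has a density, the zero estimator is minimax over the unrestricted Sobolev ball at every sample size. We therefore restrict the condition number of $X$ to be at most $R$. For sufficiently large Sobolev balls we then find the minimax rates under Gaussian errors and, when the scale of $X$ is also bounded, under Wishart errors and under ordinary smooth errors that are Laplace or have all moments. For ordinary smooth errors of order $\beta$ and large $n$, the effective sample size is $n/R^{\beta}$.

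**Key words:** Bures-Wasserstein geometry; deconvolution; diffusion tensor imaging; Helgason-Fourier transform; identifiability; minimax rates; pseudodifferential operators; Sobolev spaces; Wishart distribution.

## 1 Introduction

Diffusion tensor imaging (DTI) attaches to each voxel a positive definite matrix, the covariance of the local displacement of water molecules. The eigenvectors of this matrix indicate the direction of nerve fibers, and the spread of its eigenvalues indicates how well the fibers are aligned. A population of subjects thus gives a probability distribution on $\mathcal P_m$, the space of $m\times m$ positive definite matrices, and this distribution has to be estimated from noisy measurements.

Kim and Richards [11] formulated the problem through the model
$$Y=\varepsilon^{1/2}X\varepsilon^{1/2},\tag{1}$$
where $X$ and $\varepsilon$ are independent random elements of $\mathcal P_m$ and the law of $\varepsilon$ is known. Here $Y$ is the covariance of the displacements after the random strain $\varepsilon^{1/2}$. Positive definite linear maps are also the optimal transport maps between centered normal laws, so (1) is the natural perturbation model of Bures-Wasserstein geometry (Masarotto, *et al.* [12]).

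Deconvolution usually proceeds by dividing Fourier transforms, as on the line (Fan [3]) and on the sphere (Healy, *et al.* [5]). For isotropic errors on $\mathcal P_m$, Kim and Richards divided Helgason-Fourier transforms and obtained upper bounds of the Euclidean form. Huckemann, *et al.* [10] gave minimax results on the hyperbolic plane under a biinvariance assumption. Haff, *et al.* [4] gave minimax results for Wishart mixtures, and Asta [1] gave lower bounds for direct observations on noncompact symmetric spaces.

However, the convolution inverted in [11] and [4] is the law of $X^{1/2}\varepsilon X^{1/2}$. This matrix has the eigenvalues of (1) but not its eigenvectors. The two laws agree when signal and error are both isotropic, but in general even their means differ. Thus the convolution identity stated for (1) in [11] fails in general for signals with a preferred direction, which are the signals of interest in DTI. We know of no earlier general result on identifiability or rates for (1).

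In this paper we study (1) in every dimension $m\ge2$, and we find that non-commutativity changes the answers in three ways.

First, identifiability depends on the tails of the error. If the error has all moments, bounded signals are identifiable with no symmetry assumption and no condition on any transform. If the error is also isotropic, all signals are identifiable. On the other hand, for each $r$ there is an error with $r$ finite moments under which two smooth, compactly supported signals give exactly the same observations.

Second, if the error has a density, no estimator is uniformly consistent over the Sobolev class used in [11].

Third, once the signal is suitably restricted, optimal rates can be found, and anisotropy has a definite cost. For ordinary smooth errors of order $\beta$ that are Laplace or have all moments, and signals with eigenvalues in $[R^{-1/2},R^{1/2}]$, the large-sample risk is of the order of the Euclidean risk for $n/R^\beta$ observations. We also obtain matching upper and lower bounds for Gaussian errors and for Wishart errors with any scale matrix.

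Our starting point is that tensor powers of a positive definite matrix are positive definite, so their expectations are invertible. We combine this with several known devices. Polynomial expansions were used for compactly supported deconvolution by Meister [13]. Proving invertibility at a complex frequency and then continuing analytically is an idea used by Thomas [15] for periodic operators. Our logarithmic lower bounds reduce to scalar two-point arguments of the kind in [3].

The paper is arranged as follows. Section 2 gives the notation and the transform identity that is valid for (1). Section 3 states the results and ends with the Wishart case. Section 4 contains the proofs.

## 2 Preliminaries

Throughout, $m\ge2$ and $d=m(m+1)/2$. We write $G=\mathrm{GL}(m,\mathbb R)$ and $K=\mathrm O(m)$, and $M$ is the subgroup of diagonal matrices in $K$. The space $\mathcal S_m$ of symmetric matrices carries the Frobenius norm $|\cdot|_F$. For $w\in\mathcal P_m$, $|w|$ is the determinant, $|w_j|$ is the leading principal minor of order $j$, and $\operatorname{cond}(w)=\lambda_{\max}(w)/\lambda_{\min}(w)$. A random matrix is *isotropic* if its law is invariant under $w\mapsto k'wk$ for all $k\in K$.

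The maps $w\mapsto gwg'$, $g\in G$, preserve the metric $\operatorname{tr}((w^{-1}dw)^2)$ and the measure
$$d_*w=|w|^{-(m+1)/2}\prod_{i\le j}dw_{ij}.$$
We have $\operatorname{dist}(gg',ge^zg')=|z|_F$ for $z\in\mathcal S_m$, and the logarithm of each ordered eigenvalue is 1-Lipschitz. Densities on $\mathcal P_m$, the $L^2$-norm $\|\cdot\|$ and the $L^1$-norm $\|\cdot\|_1$ refer to $d_*w$.

Let $\Delta\ge0$ be the Laplacian. Its spectrum starts at $m(m^2-1)/48>0$, so $\|f\|\le C\|\Delta^{\sigma/2}f\|$ for $\sigma>0$. The heat kernel is at most $Ct^{-d/2}$ on the diagonal, so $(T+\Delta)^{-p}$ maps $L^2$ to $L^\infty$ with norm at most $CT^{d/4-p}$ when $p>d/4$. Hence
$$\|v\|_\infty\le CT^{d/4}\big(\|v\|+T^{-p}\|\Delta^pv\|\big),\qquad T>0.\tag{2}$$

Put $V=\varepsilon^{1/2}$ and $Z=\log\varepsilon$. If $X$ has density $f$, then $Y$ has density
$$\mathcal Af(y)=\mathbb Ef(V^{-1}yV^{-1}).$$
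The operator $\mathcal A$ is a contraction on $L^1$ and $L^2$, and it also acts on finite signed measures. For fixed $w$, the map $v\mapsto vwv$ is an analytic diffeomorphism of $\mathcal P_m$, with inverse $y\mapsto w^{-1/2}(w^{1/2}yw^{1/2})^{1/2}w^{-1/2}$.

To compare the two orders of composition, let $\varepsilon$ be isotropic with $\mathbb E\varepsilon=a\mathbf I_m$, and set $b=\mathbb EV_{12}^2$. By equivariance,
$$\mathbb E\,x^{1/2}\varepsilon x^{1/2}=ax,\qquad \mathbb E\,VxV=(a-mb)x+b(\operatorname{tr}x)\mathbf I_m .$$
These differ unless $x$ is scalar or $\varepsilon$ is almost surely scalar.

For $s\in\mathbb C^m$ let $p_s(w)=\prod_j|w_j|^{s_j}$. The *Helgason-Fourier transform* is
$$\mathcal Hf(s,k)=\int f(w)\,p_{\bar s}(k'wk)\,d_*w .$$
Let $\rho=(\frac12,\dots,\frac12,\frac{1-m}4)$. We use three standard facts (Helgason [6], Terras [14]).

- If $t$ is upper triangular, then $p_s(t'wt)=p_s(t't)p_s(w)$.
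- For every $w$, $\int_Kp_{-\rho}(k'wk)\,dk\le1$.
- $\mathcal H$ extends to an isometry of $L^2(\mathcal P_m)$ into $L^2(\{\operatorname{Re}s=-\rho\}\times K/M)$, and the Plancherel measure is absolutely continuous in $s$.

Write $V=\kappa t$, with $\kappa\in K$ and $t$ upper triangular with positive diagonal, so that $t't=\varepsilon$. If $\varepsilon$ is isotropic, then $k'VwVk$ has the law of $Vk'wkV=t'(k\kappa)'w(k\kappa)t$. Therefore
$$\mathcal H(\mathcal Af)(s,\cdot)=A_{\bar s}\,\mathcal Hf(s,\cdot),\qquad A_s\phi(k)=\mathbb E\big[p_s(\varepsilon)\phi(k\kappa)\big].\tag{3}$$
Conjugating $V$ by an element of $M$ conjugates $\kappa$ and fixes $p_s(\varepsilon)$, so $A_s$ acts on $L^2(K/M)$. Its norm is at most $\mathbb Ep_{\operatorname{Re}s}(\varepsilon)$, which is at most 1 when $\operatorname{Re}s=-\rho$. Hence (3) extends from $C_c^\infty$ to $L^2$. The scalar multiplier in [11] corresponds to omitting the rotation $\kappa$.

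Now let $\varepsilon$ be arbitrary, and regard matrices as vectors in $\mathbb R^m\otimes\mathbb R^m$, so that $VxV=(V\otimes V)x$. The matrix $V^{\otimes2j}$ is symmetric with least eigenvalue $\lambda_{\min}(\varepsilon)^j$. Whenever the moments exist, it follows that
$$\mathbb EY^{\otimes j}=G_j\,\mathbb EX^{\otimes j},\qquad G_j:=\mathbb EV^{\otimes2j}\ \succeq\ \big(\mathbb E\lambda_{\min}(\varepsilon)^j\big)\,\mathbf I\ \succ\ 0.\tag{4}$$
We shall refer to the moment condition
$$\mathbb E(\operatorname{tr}\varepsilon)^j<\infty\quad\text{for all }j\ge1.\tag{5}$$

## 3 Deconvolution density estimation under random deformations

We begin with identifiability.

**Theorem 1.** *Suppose that $\varepsilon$ satisfies (5).*

*(i) If the law of $X$ has all moments and is determined by them, for instance if $X$ is bounded, then no other law on $\mathcal P_m$ gives the same law of $Y$.*

*(ii) If $\varepsilon$ is isotropic, then any two distinct laws on $\mathcal P_m$ give distinct laws of $Y$.*

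For $\sigma>0$ and $D\subset\mathcal P_m$, let $H_\sigma(D,Q)$ be the set of probability densities $f\in L^2$ that vanish outside $D$ and satisfy $\|\Delta^{\sigma/2}f\|^2\le Q$. The minimax risk for a random sample $Y_1,\dots,Y_n$ from (1) is
$$\mathcal R_n(D)=\inf_{f^n}\ \sup_{f\in H_\sigma(D,Q)}\mathbb E\|f^n-f\|^2 .$$
From now on we assume that $Q\ge Q_0(m,\sigma)$, a constant large enough to accommodate the base densities in our lower bounds. We write $a_n\ll b_n$ if $a_n\le Cb_n$ for large $n$, and $a_n\asymp b_n$ if also $b_n\ll a_n$.

**Theorem 2.** *Suppose that $\varepsilon$ has a density. Then, for every $n$,*
$$\mathcal R_n(\mathcal P_m)=\sup_{f\in H_\sigma(\mathcal P_m,Q)}\|f\|^2>0 .$$
*Thus the estimator $f^n\equiv0$ is minimax.*

The reason is that a small rotation moves a very elongated tensor through a large Riemannian distance. We therefore consider, for $R\ge2$, the sets
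$$\mathcal C_R=\{w:\operatorname{cond}(w)\le R\},\qquad \mathcal B_R=\{w:R^{-1/2}\mathbf I_m\preceq w\preceq R^{1/2}\mathbf I_m\}\subset\mathcal C_R .$$

We call $\varepsilon$ *ordinary smooth of order* $\beta>0$ if $\varphi(\xi)=\mathbb Ee^{i\operatorname{tr}(\xi Z)}$ is smooth on $\mathcal S_m$ and
$$|\partial^\alpha\varphi(\xi)|\le C_\alpha(1+|\xi|_F)^{-\beta-|\alpha|}\ \text{ for all }\alpha,\qquad |\varphi(\xi)|\ge c|\xi|_F^{-\beta}\ \text{ for large }|\xi|_F.\tag{6}$$
Isotropy is not required, and $\varphi$ may have zeros. The basic examples are the *Laplace errors*, for which $\varphi=(1+\gamma)^{-\beta/2}$ with $\gamma$ a positive definite quadratic form. Multiplying the density of such a $Z$ by $e^{-|z|_F^2}$ and renormalizing gives errors that satisfy both (5) and (6).

**Theorem 3.** *Suppose that $\varepsilon$ is ordinary smooth of order $\beta$, and that it either satisfies (5) or is a Laplace error. There are constants $c,C>0$, not depending on $R$, such that for each $R\ge2$ and all $n\ge n_0(R)$,*
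$$c\Big(\frac{R^\beta}{n}\Big)^{2\sigma/(2\sigma+2\beta+d)}\le\mathcal R_n(\mathcal B_R)\le C\Big(\frac{R^\beta}{n}\Big)^{2\sigma/(2\sigma+2\beta+d)} .$$

The diameter of $\mathcal B_R$ is proportional to $\log R$. The sample size needed for a given small risk is therefore exponential in the diameter of the support. The bounds in [11] for the convolution model contain no such factor.

The next estimator applies to an arbitrary error with enough moments. It estimates $\mathbb EX^{\otimes j}$ by $n^{-1}\sum_\ell G_j^{-1}Y_\ell^{\otimes j}$ for $j\le r$, and inserts these estimates in a Legendre series. Put
$$\Lambda_r=\max_{0\le j\le r}\frac{\mathbb E\lambda_{\max}(\varepsilon)^{2j}}{(\mathbb E\lambda_{\min}(\varepsilon)^j)^2}.$$

**Theorem 4.** *There is a constant $C=C(m,\sigma,Q,R)$ such that, for every integer $r\ge1$ and every error with $\mathbb E(\operatorname{tr}\varepsilon)^{2r}<\infty$,*
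$$\mathcal R_n(\mathcal B_R)\le Cr^{-2\sigma}+C^r\Lambda_r/n .$$

**Corollary 1.** *If $\varepsilon$ satisfies (5), then $\mathcal R_n(\mathcal B_R)\to0$. If $\varepsilon$ is bounded, then $\mathcal R_n(\mathcal B_R)\ll(\log n)^{-2\sigma}$.*

In the convolution model, as on the line, compactly supported signals can be told apart whatever the tails of the error, because their transforms are entire. This is false for (1).

**Theorem 5.** *There is a constant $c=c(m,\sigma)>0$ with the following property. For each integer $r\ge1$ there is an error with $\mathbb E(\operatorname{tr}\varepsilon)^q<\infty$ for $0<q<r$, and there are densities $f_\pm\in H_\sigma(\mathcal B_2,Q)$, such that*
$$\mathcal Af_+=\mathcal Af_-\qquad\text{and}\qquad\|f_+-f_-\|^2\ge cr^{-2\sigma}.$$
*When $m=2$, the error can be chosen isotropic with a smooth positive density.*

By Theorems 4 and 5, the supremum of $\lim_n\mathcal R_n(\mathcal B_R)$ over errors with $r\ge2$ finite moments has exact order $r^{-2\sigma}$.

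Write $\varepsilon=e^\eta\bar\varepsilon$ with $|\bar\varepsilon|=1$. We call $\varepsilon$ *Gaussian* if $\eta$ is a nondegenerate normal variable independent of $\bar\varepsilon$, and $\mathbb E(\operatorname{tr}\bar\varepsilon)^j\le e^{Cj^2}$ for $j\ge1$. The heat kernel is an example. Indeed, $\mathcal P_m$ is the Riemannian product of a line and the surface $\{|w|=1\}$, and the distance travelled by Brownian motion in a fixed time has Gaussian tails.

**Theorem 6.** *If $\varepsilon$ is Gaussian then, for fixed $R\ge2$,*
$$\mathcal R_n(\mathcal C_R)\asymp(\log n)^{-\sigma}.$$

Finally we treat the Wishart distribution $W_m(N,\Sigma)$, which is isotropic only when $\Sigma$ is scalar.

**Theorem 7.** *If $\varepsilon$ has the distribution $W_m(N,\Sigma)$, where $N>m-1$ and $\Sigma\in\mathcal P_m$, then, for fixed $R\ge2$,*
$$\mathcal R_n(\mathcal B_R)\asymp(\log n)^{-2\sigma}.$$

The estimators in Theorems 6 and 7 do not depend on $\sigma$ or $Q$. We do not determine the Gaussian rate on $\mathcal B_R$ or the other two rates on $\mathcal C_R$. We also leave open whether isotropy can be dropped from Theorem 1(ii).

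## 4 Proofs

We use two standard lower bounds (Tsybakov [17], Chapter 2). If $f_\pm\in H_\sigma(D,Q)$, then
$$\|\mathcal Af_+-\mathcal Af_-\|_1\le1/n\quad\Longrightarrow\quad\mathcal R_n(D)\ge\tfrac18\|f_+-f_-\|^2.\tag{7}$$
For Assouad's lemma, suppose that the class contains $f_\omega=f_0+\alpha\sum_j\omega_j\psi_j$ for all $\omega\in\{0,1\}^J$, where the $\psi_j$ have disjoint supports. If $\int(\sqrt{\mathcal Af_\omega}-\sqrt{\mathcal Af_{\omega'}})^2\le1/(4n)$ whenever $\omega$ and $\omega'$ differ in one place, then $\mathcal R_n(D)\ge\frac18\alpha^2\sum_j\|\psi_j\|^2$.

### 4.1 Proof of Theorem 1

(i) Here $Y$ has all moments. Since $\operatorname{tr}Y\ge\lambda_{\min}(\varepsilon)\operatorname{tr}X$ and the two factors are independent, any signal giving the same law of $Y$ also has all moments. By (4), its moments are those of $X$.

The same argument applies to compactly supported signed measures. In particular, under (5), $\mathcal A$ is injective on $L^2(\mathcal B_R)$.

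(ii) It is enough to prove that $\mathcal A$ is injective on $L^2(\mathcal P_m)$. Indeed, suppose that $\mathcal A\mu=0$ for a finite signed measure $\mu$, and let $\chi$ be continuous with compact support. The function $y\mapsto\int\chi(\operatorname{dist}(x,y))\,\mu(dx)$ lies in $L^2$. It is annihilated by $\mathcal A$, because $\mathcal A$ is an average of isometries. If all such functions vanish, then $\mu=0$.

The operator $A_s$ commutes with left translations. It therefore preserves each isotypic component $F$ of $L^2(K/M)$, and $F$ is finite-dimensional. Put $\Theta(s)=\det(A_s|_F)$. By (3) and the Plancherel theorem, it suffices to show, for each $F$, that $\Theta(-\rho+ib)\ne0$ for almost every $b\in\mathbb R^m$.

We first find one point at which $\Theta\neq0$. For an integer $q\ge1$, let $\mathbf q=(q,\dots,q)$ and let $\pi$ be the natural representation of $G$ on $\bigotimes_{j=1}^m(\wedge^j\mathbb C^m)^{\otimes2q}$. Set
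$$v_0=\bigotimes_{j=1}^m(e_1\wedge\dots\wedge e_j)^{\otimes2q}.$$
For upper triangular $t$ we have $\pi(t)v_0=p_{\mathbf q}(t't)v_0$. Let $E_q$ be the space of functions $\phi_u(k)=\langle\pi(k)v_0,u\rangle$ on $K/M$. By isotropy $kV$ and $Vk$ have the same law, so
$$A_{\mathbf q}\phi_u(k)=\mathbb E\langle\pi(k\kappa t)v_0,u\rangle=\mathbb E\langle\pi(Vk)v_0,u\rangle=\phi_{\mathbb E\pi(V)u}(k).$$
The matrix $\mathbb E\pi(V)$ exists by (5) and is positive definite. Hence $A_{\mathbf q}$ maps the finite-dimensional space $E_q$ onto itself, and is injective there.

Clearly $E_qE_{q'}\subset E_{q+q'}$, and $E_q$ is closed under conjugation. The space $E_1$ contains the constants, since $ke_1\wedge\dots\wedge ke_j$ has norm one. It separates the points of $K/M$, since $(ke_1\wedge\dots\wedge ke_j)^{\otimes2}$ determines the span of the first $j$ columns of $k$. Thus the $E_q$ increase, and their union is dense by the Stone-Weierstrass theorem.

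Each $E_q$ is invariant under left translations, so it contains its orthogonal projection on $F$. It follows that $F\subset E_q$ for some $q$, and then $\Theta(\mathbf q)\ne0$.

By (5), $\Theta$ is holomorphic where all $\operatorname{Re}s_j>0$. Hence $\Theta(\mathbf q+ib)\ne0$ for almost every $b$. For such $b$, consider
$$z\mapsto\Theta\big(-\rho+ib+z(\mathbf q+\rho)\big),\qquad0\le\operatorname{Re}z\le1 .$$
On this strip $|p_s(\varepsilon)|\le p_{-\rho}(\varepsilon)+p_{\mathbf q}(\varepsilon)$, which is integrable. The function is therefore bounded and continuous on the strip and holomorphic inside, and it is nonzero at $z=1$. By the boundary uniqueness theorem for bounded holomorphic functions, it is nonzero at $z=iy$ for almost every real $y$. Fubini's theorem and a translation in $b$ complete the proof. ∎

### 4.2 Proof of Theorem 2

The zero estimator gives the upper bound.

For the lower bound, write each $w\in\mathcal P_m$ as $L(w)D(w)L(w)'$, with $L(w)$ unit lower triangular and $D(w)$ positive diagonal. Let $a=\operatorname{diag}(\tau,\tau^2,\dots,\tau^m)$ with $\tau>0$. For unit lower triangular $L$, the matrix $L^{(\tau)}=aLa^{-1}$ has entries $\tau^{i-j}L_{ij}$. It is a polynomial in $\tau$ and equals $\mathbf I_m$ at $\tau=0$.

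Fix $x$, and let $v=LDL'$ and $y=v(axa)v$. With $\tilde x=(L^{(\tau)})'xL^{(\tau)}$ we have $y=LD\,a\tilde xa\,DL'$. Therefore
$$\big(L(y),\,a^{-2}D(y)\big)=\big(LD\,L(\tilde x)^{(\tau)}D^{-1},\ D^2D(\tilde x)\big).$$
For $\tau>0$ this is a diffeomorphism as a function of $v$. The right side is smooth in $(v,\tau)$ up to $\tau=0$, where it is the diffeomorphism $v\mapsto(L,D^2D(x))$.

The images of a continuous density under these maps thus converge pointwise as $\tau\to0$, and in $L^1$ by Scheffé's lemma. By approximation, $L^1$-convergence holds for every density of $V$. We integrate over $x$ by dominated convergence. For the signal $aXa$, the one-to-one statistic $(L(Y),a^{-2}D(Y))$ then converges in total variation to
$$\big(L(V),\ D(V)^2D(X)\big).\tag{8}$$

Let $X$ have density $f\in H_\sigma(\mathcal P_m,Q)$. For $j=1,\dots,J$, put $u_j=\mathbf I_m+jb\,e_2e_1'$ and let $f_j$ be the density of $au_jXu_j'a$. Each $f_j$ is an isometric image of $f$, so it lies in the class. Since $D(u_jXu_j')=D(X)$, the limit (8) is the same for all $j$. Hence the minimum of the $J$ laws of the sample has total mass tending to 1 as $\tau\to0$.

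For any function $g$,
$$\frac1J\sum_j\|g-f_j\|^2\ge\|f\|^2-\Big\|\frac1J\sum_jf_j\Big\|^2 .$$
The right side does not depend on $\tau$, so it is a lower bound for $\mathcal R_n(\mathcal P_m)$. The action of $G$ is proper, so $\langle f_i,f_j\rangle\to0$ as $b\to\infty$ when $i\ne j$. Thus $\mathcal R_n(\mathcal P_m)\ge(1-1/J)\|f\|^2$, and we let $J\to\infty$. ∎

### 4.3 Proof of Theorem 3

In this subsection $c$ and $C$ do not depend on $R$, while $C_R$ may. We use the standard pseudodifferential calculus (Hörmander [8], Sections 18.1 and 18.2).

*The symbol of $\mathcal A$.* The map $(y,z)\mapsto(y,e^{-z/2}ye^{-z/2})$ is a diffeomorphism of $\mathcal P_m\times\mathcal S_m$ onto $\mathcal P_m\times\mathcal P_m$, and it takes $\{z=0\}$ to the diagonal. In these coordinates the kernel of $\mathcal A$ is the law of $Z$, whose Fourier transform is the symbol $\varphi$. The kernel is therefore conormal to the diagonal, and $\mathcal A$ is a pseudodifferential operator of order $-\beta$.

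Since $e^{-z/2}ye^{-z/2}=y-\frac12(zy+yz)+O(|z|_F^2)$, the principal symbol at the covector $\operatorname{tr}(\xi\,dy)$ is
$$a^0=\varphi\big(-\tfrac12(y\xi+\xi y)\big).$$
Write $y=gg'$ with $g=k\operatorname{diag}(\lambda_1,\dots,\lambda_m)^{1/2}$, $k\in K$ and $\lambda_1\ge\dots\ge\lambda_m$. In the normal chart $z\mapsto ge^zg'$ the covector is $\zeta=g'\xi g$, and its Riemannian length is $|\zeta|_F$. The matrix $\frac12k'(y\xi+\xi y)k$ has entries $c_{ij}\zeta_{ij}$, where
$$c_{ij}=\frac{\lambda_i+\lambda_j}{2\sqrt{\lambda_i\lambda_j}},\qquad1\le c_{ij}\le\operatorname{cond}(y)^{1/2},\qquad c_{1m}\ge\tfrac12\operatorname{cond}(y)^{1/2}.$$
Hence (6) gives
$$c\operatorname{cond}(y)^{-\beta/2}|\zeta|_F^{-\beta}\le|a^0|\le C\operatorname{cond}(y)^{-\beta/2}|\zeta_{1m}|^{-\beta}.\tag{9}$$
The first inequality holds for large $|\zeta|_F$, and the second for all $\zeta$. In particular, $\mathcal A$ is elliptic.

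*Injectivity on $L^2(\mathcal B_R)$.* Under (5) this was proved in Section 4.1. For a Laplace error, the density of $Z$ is a Bessel kernel, which is analytic away from 0. The kernel of $\mathcal A$ is then analytic off the diagonal.

Near the diagonal, the solution of $x=e^{-z/2}ye^{-z/2}$ is $z=B(y,x)(y-x)$, where $B$ is an invertible linear map depending analytically on $(y,x)$. A linear change of the frequency variable writes the kernel with the standard phase $\operatorname{tr}((y-x)\xi)$. The amplitude is $\varphi(-(B^*)^{-1}\xi)$ times a nonvanishing analytic function of $(y,x)$. It extends holomorphically, with modulus comparable to $(1+|\xi|_F)^{-\beta}$, to nearby complex $(y,x)$ and to $\xi$ in a complex cone around $\mathcal S_m$.

So $\mathcal A$ is an elliptic analytic pseudodifferential operator. For such an operator, $f$ is analytic wherever $\mathcal Af$ is analytic (Treves [16], Chapter V). A compactly supported solution of $\mathcal Af=0$ is therefore zero.

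*The estimator.* Let $P$ be a properly supported parametrix of $\mathcal A$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to 1 on $\mathcal B_R$ and supported in $\mathcal B_{2R}$. For $f\in L^2(\mathcal B_R)$ we have $\chi P\mathcal Af=f+Sf$, where $S$ has a smooth, compactly supported kernel.

By injectivity, the restrictions to $\mathcal B_R$ of the functions $\mathcal A^*u$, $u\in C_c^\infty$, are dense in $L^2(\mathcal B_R)$. Since $S$ is Hilbert-Schmidt, there is a finite sum $F=\sum_i\langle\cdot,u_i\rangle v_i$, with $u_i,v_i\in C_c^\infty$, such that $S_1=S-F\mathcal A$ has norm at most $\frac12$ on $L^2(\mathcal B_R)$.

Put $W=\chi P-F$. Then $W\mathcal Af=f+S_1f$, and $S_1$ maps $L^2(\mathcal B_R)$ boundedly into every Sobolev space. The operator $\mathcal J=1_{\mathcal B_R}(I+S_1)$ on $L^2(\mathcal B_R)$ satisfies $\|\mathcal J^{-1}\|\le2$.

Let $\Pi_T$ be the spectral projection of $\Delta$ on $[0,T]$. Writing $\delta_y$ for the point mass at $y$, we define
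$$f^n=\mathcal J^{-1}1_{\mathcal B_R}\,\frac1n\sum_{\ell=1}^n\Pi_TW\delta_{Y_\ell}.$$
For $T\ge T_0(R)$, uniformly over the class,
$$\|\mathbb Ef^n-f\|\le2\|(I-\Pi_T)(f+S_1f)\|\le3Q^{1/2}T^{-\sigma/2}.$$

The integrated variance is at most $4n^{-1}\sup_y\|\Pi_TW\delta_y\|^2$. By duality,
$$\sup_y\|\Pi_TW\delta_y\|=\sup\{\|W^*u\|_\infty:\ u=\Pi_Tu,\ \|u\|=1\}.$$
We use a standard consequence of Gårding's inequality. Suppose that a pseudodifferential operator $B$ of order $l>0$ has a compactly supported kernel, and that its principal symbol is bounded by $b|\zeta|_F^l$ for large $|\zeta|_F$, where $b>0$. Then
$$\|Bu\|\le C(m,l)\,b\,\|\Delta^{l/2}u\|+C_{B,b}\|u\|.$$

Fix an integer $p>d/4$. By (9), this inequality applies to $B=\Delta^jW^*$, $j\in\{0,p\}$, with $l=\beta+2j$ and $b=CR^{\beta/2}$. For $u$ as above and $T\ge T_0(R)$, it gives $\|\Delta^jW^*u\|\le CR^{\beta/2}T^{\beta/2+j}$. By (2), $\|W^*u\|_\infty\le CR^{\beta/2}T^{\beta/2+d/4}$. Thus
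$$\mathbb E\|f^n-f\|^2\le CT^{-\sigma}+Cn^{-1}R^\beta T^{\beta+d/2}.$$
The choice $T^{\sigma+\beta+d/2}=n/R^\beta$ proves the upper bound.

*A base density for the lower bound.* Let $\delta=1/20$ and
$$x_*=\operatorname{diag}(R^{1/2}e^{-5\delta},1,\dots,1,R^{-1/2}e^{5\delta}).$$
Let $U_t$ be the set of points within distance $t\delta$ of the orbit $\{k'x_*k:k\in K\}$. Then $U_5\subset\mathcal B_R$, and $\operatorname{cond}\ge R/2$ on $U_1$.

Put $\mathsf v=\operatorname{vol}(U_4)$, and take a maximal $2\delta$-separated subset of the orbit. The $\delta$-balls about its points are disjoint and lie in $U_1$, while the $6\delta$-balls cover $U_4$. Hence $\mathsf v\le C\operatorname{vol}(U_1)$.

Let $f_0$ be the convolution of $1_{U_4}/\mathsf v$ with a fixed smooth radial density of radius $\delta$. Then $f_0$ is supported in $\mathcal B_R$ and equals $1/\mathsf v$ on $U_3$. By Minkowski's inequality, $\|\Delta^{\sigma/2}f_0\|\le C(m,\sigma)$.

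The matrix $V^{-1}yV^{-1}$ has the same eigenvalues as $y^{1/2}\varepsilon^{-1}y^{1/2}$, which is at distance $|Z|_F$ from $y$. So the distance to the orbit changes by at most $|Z|_F$, and
$$\mathcal Af_0\ge\mathbb P(|Z|_F<\delta)/\mathsf v=c/\mathsf v\quad\text{on }U_2.\tag{10}$$
Here $c>0$. Indeed, by the first part of (6), the law of $Z$ agrees with a Schwartz function outside any neighborhood of 0. By the second part, it is not itself a Schwartz function.

*The perturbations.* For $h<\delta/2$, let $x_1,\dots,x_J$ be a maximal $2h$-separated subset of $U_1$. Then $c\mathsf vh^{-d}\le J\le C\mathsf vh^{-d}$. Write $x_j=g_jg_j'$ as in the derivation of (9).

Let $\partial_0$ and $\partial_1$ be the derivatives on $\mathcal S_m$ in the directions $\mathbf I_m$ and $e_1e_m'+e_me_1'$. Fix an integer $\nu>\sigma+2\beta+d+3$ and a nonzero real $u_0\in C_c^\infty$ supported in the open unit ball. Define
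$$u=\partial_0^\nu\partial_1^\nu u_0,\qquad\psi_j(g_je^zg_j')=u(z/h).$$
The $\psi_j$ have disjoint supports in $U_2$. They integrate to zero, because $d_*w$ is invariant under scaling. Moreover, $\|\psi_j\|^2\asymp h^d$ and $\|\Delta^p\psi_j\|^2\le C_ph^{d-4p}$ for integers $p\geq0$, with constants free of $R$.

We claim that, for $h\le h_0(R)$,
$$\|\mathcal A\psi_j\|^2\le CR^{-\beta}h^{d+2\beta},\qquad\int_{U_2^c}|\mathcal A\psi_j|\,d_*w\le Ch^{d+\nu}.\tag{11}$$
Use a smooth cutoff to split the law of $Z$ into a part supported in $|z|_F<\delta/2$ and a part with a Schwartz density. Write $\mathcal A=\mathcal A_1+\mathcal A_2$ accordingly. Then $\mathcal A_1\psi_j$ is supported in $U_2$.

Let $\tilde\psi_j$ be defined like $\psi_j$, with $\partial_1^\nu u_0$ in place of $u$. As functions of $z$,
$$\psi_j(e^{-z/2}ye^{-z/2})=(-h\partial_0)^\nu\big[\tilde\psi_j(e^{-z/2}ye^{-z/2})\big].$$
Integration by parts in $z$ gives $\|\mathcal A_2\psi_j\|_1\le Ch^{d+\nu}$ and $\|\mathcal A_2\psi_j\|^2\le Ch^{d+2\nu}$. It remains to bound $\|\mathcal A_1\psi_j\|$.

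Let $a_j(z,\zeta)$ be the full symbol of $\mathcal A_1$ in the chart $z\mapsto g_je^zg_j'$, and let $a_j^0(\zeta)$ be the principal symbol $a^0$ at $x_j$. For fixed $R$ the $g_j$ lie in a compact set, so the symbol estimates on $U_2$ are uniform in $j$ and $h$. At the point $z=hx$,
$$\mathcal A_1\psi_j=(2\pi)^{-d}\int e^{i\operatorname{tr}(x\zeta)}a_j(hx,\zeta/h)\,\hat u(\zeta)\,d\zeta .$$
The symbol estimates give
$$\big|\partial_\zeta^\alpha\big[a_j(hx,\zeta/h)-a_j^0(\zeta/h)\big]\big|\le C_Rh^{\beta+1}\big(|x|_F+|\zeta|_F^{-1}\big)|\zeta|_F^{-\beta-|\alpha|},\qquad|\alpha|\le d+2 .$$

The function $\hat u$ is Schwartz and vanishes to order $2\nu$ at 0. Integrating by parts up to $d+2$ times, we see that replacing $a_j$ by $a_j^0$ changes the integral by at most $C_Rh^{\beta+1}(1+|x|_F)^{-d-1}$. In the same way, the integral with $a_j^0$ is at most $C_Rh^\beta(1+|x|_F)^{-d-1}$. The replacement error and the region $|z|_F>1$ therefore contribute $o(h^{d+2\beta})$ to $\|\mathcal A_1\psi_j\|^2$.

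On $|z|_F\le1$ we have $d_*w\le C\,dz$. By the Euclidean Plancherel formula and (9), the remaining contribution is at most
$$Ch^d\int|a_j^0(\zeta/h)|^2|\hat u(\zeta)|^2d\zeta\le CR^{-\beta}h^{d+2\beta}\int|\zeta_{1m}|^{-2\beta}|\hat u(\zeta)|^2d\zeta .$$
The last integral is finite, because $\hat u$ contains the factor $\zeta_{1m}^\nu$. This proves (11).

*Conclusion.* Let $f_\omega=f_0+\alpha\sum_j\omega_j\psi_j$, where $\alpha=c_0h^\sigma\mathsf v^{-1/2}$. Disjointness of supports and interpolation give
$$\|\Delta^{\sigma/2}(f_\omega-f_0)\|^2\le C\alpha^2Jh^{d-2\sigma}\le Cc_0^2 .$$
Choose $c_0$ small, independently of $R$. For $h\le h_0(R)$ we then have $f_\omega\in H_\sigma(\mathcal B_R,Q)$ and $f_\omega\ge f_0/2$.

Apply the inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$ on $U_2$, and $(\sqrt a-\sqrt b)^2\le|a-b|$ elsewhere. By (10) and (11), neighboring hypotheses have squared Hellinger distance at most
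$$C\mathsf v\alpha^2R^{-\beta}h^{d+2\beta}+C\alpha h^{d+\nu}\le C'R^{-\beta}h^{2\sigma+2\beta+d}$$
for $h\le h_0(R)$. For large $n$, choose $h$ so that the right side equals $1/(4n)$. Assouad's lemma gives $\mathcal R_n(\mathcal B_R)\ge c\alpha^2Jh^d\ge ch^{2\sigma}$, as required. ∎

### 4.4 Proofs of Theorem 4 and Corollary 1

Use the entries $w_{ij}$, $i\le j$, as coordinates. The Lebesgue density $p=|w|^{-(m+1)/2}f$ of $X$ is supported in the cube $[-R,R]^d$. On a compact set, Sobolev norms in different metrics are equivalent, so $\|p\|_{H^\sigma(\mathbb R^d)}\le C$.

Let $P_\alpha$, $|\alpha|\le r$, be the orthonormal product Legendre polynomials on the cube. The projection of $p$ on their span has squared $L^2$-error at most $Cr^{-2\sigma}$ (Canuto and Quarteroni [2]). There are at most $C^r$ such polynomials, and the absolute values of the coefficients of each sum to at most $C^r$.

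A monomial of degree $j\le r$ in $X$ is an entry of $X^{\otimes j}$. By (4), the corresponding entry of $G_j^{-1}Y^{\otimes j}$ is an unbiased estimator of its mean. The second moment of this estimator is at most
$$\frac{\mathbb E|Y|_F^{2j}}{(\mathbb E\lambda_{\min}(\varepsilon)^j)^2}\le C^j\Lambda_r .$$
Sample averages therefore give unbiased estimators of the coefficients $\mathbb EP_\alpha(X)$, with total variance at most $C^r\Lambda_r/n$. Multiplying the estimated series by $|w|^{(m+1)/2}1_{\mathcal B_R}$ proves the theorem.

For the first statement of the corollary, let $n\to\infty$ and then $r\to\infty$. If $\varepsilon$ is bounded, Jensen's inequality gives $\Lambda_r\le C^r$, and we take $r=\lfloor c\log n\rfloor$ with $c$ small. ∎

### 4.5 Proof of Theorem 5

First let $m=2$. The surface $\{|w|=1\}$ is a hyperbolic plane. Normalize its curvature to $-1$, so that $\operatorname{tr}(x^{-1}y)=2\cosh\operatorname{dist}(x,y)$.

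Let $V_0$ have density proportional to $(\operatorname{tr}v)^{-2r-1}$ with respect to area. The area of $\{\operatorname{tr}v\le t\}$ is proportional to $t-2$. Hence $\mathbb E(\operatorname{tr}V_0^2)^q<\infty$ for $q<r$.

Suppose that $|x|=|v|=1$ and $y=vxv$. The Cayley-Hamilton theorem applied to $vx$ gives
$$v=\frac{x^{-1}+y}{\sqrt{2+\operatorname{tr}(xy)}},$$
which is the geodesic midpoint of $x^{-1}$ and $y$. In polar coordinates about $x^{-1}$, the map $y\mapsto v$ halves the radius $\varrho$. Its Jacobian is therefore
$$\frac{\sinh(\varrho/2)}{2\sinh\varrho}=\frac1{2\sqrt{2+\operatorname{tr}(xy)}} .$$
Since $\operatorname{tr}x^{-1}=\operatorname{tr}x$, the density of $V_0xV_0$ at $y$ is
$$c_r\,\frac{(2+\operatorname{tr}(xy))^r}{(\operatorname{tr}x+\operatorname{tr}y)^{2r+1}},\tag{12}$$
where $c_r$ does not depend on $x$.

Let $\theta(x)$ be the argument of $x_{11}-x_{22}+2ix_{12}$. For fixed $y$ and $\operatorname{tr}x$, the function (12) is a trigonometric polynomial in $\theta$ of degree at most $r$. Take a fixed smooth isotropic density $f_0$ on $\mathcal P_2$, supported close to $\mathbf I_2$ but away from the scalar matrices. Put
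$$f_\pm=f_0\big(1\pm cr^{-\sigma}\cos((r+1)\theta)\big).\tag{13}$$
For small $c$ these densities lie in $H_\sigma(\mathcal B_2,Q)$, and $\|f_+-f_-\|^2\asymp r^{-2\sigma}$.

Take $\varepsilon=V_0^2$, which preserves determinants. Integrating (12) first in $\theta$ shows that $\mathcal Af_+=\mathcal Af_-$. Multiplying $\varepsilon$ by an independent lognormal scalar preserves this equality and the finiteness of the moments. It also gives the error a smooth, positive, isotropic density.

For $m>2$, take $V=\operatorname{diag}(V_0,\mathbf I_{m-2})$ and write
$$X=\begin{pmatrix}X_1&X_1^{1/2}B\\B'X_1^{1/2}&X_2\end{pmatrix}.$$
Let $X_1$ have one of the densities (13). Let $(B,X_2)$ be independent of $X_1$, with a fixed smooth density supported near $(0,\mathbf I_{m-2})$ and invariant under $B\mapsto kB$, $k\in\mathrm O(2)$.

In the same coordinates, $Y$ is $(V_0X_1V_0,\,OB,\,X_2)$, where $O=(V_0X_1V_0)^{-1/2}V_0X_1^{1/2}$ is orthogonal. The law of $Y$ thus depends only on the law of $V_0X_1V_0$, which is the same for both signs. The two densities of $X$ again have the form (13), with a fixed smooth $f_0$ and $\theta=\theta(X_1)$, so the same norm bounds hold. ∎

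### 4.6 Proofs of Theorems 6 and 7

*Gaussian upper bound.* Write $X=e^S\bar X$ and $\bar Y=|Y|^{-1/m}Y$, where $|\bar X|=1$. The $d-1$ entries $x_{ij}$, $i\le j$, other than $x_{mm}$ form a chart on $\{|x|=1\}$. When $X\in\mathcal C_R$, the matrix $\bar X$ lies in a fixed compact part of this chart.

In these coordinates $(S,\bar X)$ has a Lebesgue density $p$, supported in the product of $\mathbb R$ and a cube. The metric is invariant under translation of $S$, so local comparisons of norms are uniform in $S$. Thus $\|p\|_{H^\sigma(\mathbb R^d)}\le C$, and the two $L^2$-norms are equivalent on $\mathcal C_R$.

Expand $p$ in a Fourier integral in $S$ and a Legendre series in $\bar X$. The coefficients are $\mathbb E[e^{itS}P_\alpha(\bar X)]$. Keeping those with $|t|\le r$ and $|\alpha|\le r$ leaves a squared bias of at most $Cr^{-2\sigma}$.

Let $\bar G_j$ be the matrix in (4) for $\bar\varepsilon$. By independence,
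$$\mathbb E\big[|Y|^{it/m}\bar Y^{\otimes j}\big]=\mathbb E[e^{it\eta}]\ \bar G_j\ \mathbb E\big[e^{itS}\bar X^{\otimes j}\big].$$
We have $|\mathbb Ee^{it\eta}|\ge e^{-Ct^2}$, $\bar G_j\succeq c^j\mathbf I$ and $\mathbb E|\bar Y|_F^{2j}\le e^{Cj^2}$. As in Section 4.4, the retained coefficients have unbiased estimators with total integrated variance at most $e^{Cr^2}/n$. Taking $r=\lfloor c\sqrt{\log n}\rfloor$ with $c$ small gives risk $\ll(\log n)^{-\sigma}$.

*Wishart upper bound.* Here we write $\varepsilon=e^\eta\tilde\varepsilon$ with $e^\eta=\operatorname{tr}(\Sigma^{-1}\varepsilon)$. The variable $e^\eta$ has the $\chi^2_{mN}$ law and is independent of the bounded matrix $\tilde\varepsilon$. With $a=mN/2>1$,
$$\frac{\mathbb Ee^{2j\eta}}{(\mathbb Ee^{j\eta})^2}=\prod_{i=0}^{j-1}\frac{a+j+i}{a+i}\le\binom{2j}{j}\le4^j .$$
Together with Jensen's inequality for $\lambda_{\min}(\tilde\varepsilon)$, this gives $\Lambda_r\le C^r$. Apply Theorem 4 with $r=\lfloor c\log n\rfloor$.

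*Lower bounds.* In both cases the error is $e^\eta$ times a matrix independent of $\eta$. Take $X=e^S\bar X$, where $\bar X$ has a fixed smooth density on $\{|x|=1\}$ supported within distance $0.1$ of $\mathbf I_m$. Let $S$ be independent of $\bar X$, with one of the densities
$$q_\pm=q_0\pm cr^{-\sigma}\psi_r .$$
We shall choose a fixed smooth density $q_0$ and odd functions $\psi_r$ such that, for large $r$,
$$|\psi_r|\le Cq_0,\qquad\|\psi_r\|_{L^2}\asymp1,\qquad\|\psi_r\|_{H^\sigma}\le Cr^\sigma .$$
For small $c$, the resulting densities $f_\pm$ of $X$ satisfy the Sobolev constraint, and $\|f_+-f_-\|^2\asymp r^{-2\sigma}$.

The observation $Y$ is a function of $S+\eta$ and of variables independent of $(S,\eta)$. If $p_\eta$ denotes the density of $\eta$, it follows that
$$\|\mathcal Af_+-\mathcal Af_-\|_1\le\|\psi_r*p_\eta\|_{L^1}.$$

For a Gaussian error, let $q_0$ be the standard normal density and $\psi_r(s)=q_0(s)\sin rs$. Then $X\in\mathcal C_2$. If $\eta$ has variance $\tau^2$, a Gaussian integration gives
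$$\|\psi_r*p_\eta\|_{L^1}\le\exp\Big(-\frac{r^2\tau^2}{2(1+\tau^2)}\Big).$$
Applying (7) with $r=C\sqrt{\log n}$ completes the proof of Theorem 6.

For a Wishart error, let $q_0$ be supported in $[-0.2,0.2]$ and positive on $[-0.1,0.1]$. Then $X\in\mathcal B_2$. For each integer $r$, choose an even smooth cutoff $0\le\chi_r\le1$ that is supported in $[-0.1,0.1]$, equals 1 on $[-0.05,0.05]$, and satisfies $|\chi_r^{(j)}|\le(C_1r)^j$ for $j\le r$ (Hörmander [7], Section 1.4). Put $\psi_r(s)=\chi_r(s)\sin(brs)$, where $b=e(C_1+1)$.

The density $p_\eta(s)\propto\exp(as-e^s/2)$ has uniformly bounded $L^1$-norms on the lines $|\operatorname{Im}s|\le1$. Cauchy's formula gives $\|p_\eta^{(j)}\|_{L^1}\le Cj!\le Cr^j$ for $j\le r$. Integrating by parts $r$ times in the convolution, we obtain
$$\|\psi_r*p_\eta\|_{L^1}\le C(br)^{-r}\sum_{j=0}^r\binom rj(C_1r)^jr^{r-j}=Ce^{-r}.$$
Applying (7) with $r=\lceil2\log n\rceil$ completes the proof of Theorem 7. ∎

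The facts used above about the Wishart distribution may be found in Muirhead [9].
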